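# A Short Convergence Proof for Nonparametric Iterative Machine Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

In Nonparametric Iterative Machine Teaching (NIMT), a teacher steers a kernel learner towards a target function by supplying examples one at a time. Zhang, Cao, Liu, Tsang and Kwok proved convergence bounds for a random and a greedy teacher, using convexity, a completion of squares, and a separate weighted argument for the greedy case. We derive both bounds from one inequality, obtained by differentiating the loss along an update as in the classical analysis of coordinate descent. The proof applies to every teacher, needs no convexity, allows learning rates twice as large, and improves the greedy bound. We also recover the estimates of the iterative teaching dimension (ITD). The greedy ITD estimate is proved under a weaker form of a premise that the original analysis takes for granted, and an example shows that the estimate is false if this premise is dropped.

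## 1 Introduction

Machine teaching (Zhu, 2015) asks how few examples are needed to bring a learner to a model that the teacher already knows. In its iterative form (Liu et al., 2017), the teacher observes the learner after each update and then chooses the next example. The number of rounds required is the *iterative teaching dimension* (ITD).

Zhang et al. (2023a) carried this problem to targets in a reproducing kernel Hilbert space (RKHS), and proposed Random Functional Teaching (RFT) and Greedy Functional Teaching (GFT). Their main result, Theorems 12 and 14 of that paper, bounds the smallest discrepancy seen in $t$ rounds by

$$
\frac{2\mathcal L(f^0)}{\tilde\eta\,t}\quad\text{for RFT},\qquad\qquad \frac{2\mathcal L(f^0)}{\tilde\eta\,\psi(t)}\quad\text{for GFT}.
$$

Here $\mathcal L(f^0)$ is the initial loss, $\tilde\eta$ is the smallest learning rate, and $\psi(t)\le t$ is a sum of ratios comparing random examples with greedy ones.

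*How much of this result depends on the teacher, or on convexity?* Neither turns out to matter. Follow an update $f\mapsto f-\eta aK_x$ continuously for time $\eta$. The loss starts to fall at rate $a^2$, which is exactly the discrepancy. By smoothness, the rate at time $s$ is still at least $(1-s/\eta)a^2$. The total fall is therefore at least $\eta a^2/2$, the area of a triangle. Since the loss is nonnegative, these areas sum to at most $\mathcal L(f^0)$, and both bounds follow.

Our contributions are the following.

- We prove both convergence theorems in a few lines, with their original constants and under weaker hypotheses (Lemma 6 and Theorem 7). For GFT, the denominator $\psi(t)$ improves to $t$.
- We deduce the ITD estimates (Corollary 8), and show that the greedy one requires a condition on $\psi$ (Section 5).
- We show that the same inequality covers convex smooth pointwise losses, without an identification of gradients on which the original proof relies (Corollary 9).

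## 2 Related Work

**Machine teaching.** The setting, the algorithms and the convergence statements are due to Zhang et al. (2023a), who adapt assumptions and a discrepancy from Shen et al. (2020). Later descent results for multiple learners (Zhang et al., 2023b), implicit neural representations (Zhang et al., 2024) and attention learners (Zhang et al., 2026) keep both convexity and the original restriction on the learning rate. The analysis of graph learners (Zhang et al., 2025) reuses the original splitting of the descent term. We return to the single-learner theorem and shorten its proof.

**Functional optimization.** The technique we use is classical. Integrating a Lipschitz derivative along a line is the usual proof of the descent lemma, whose coordinatewise form underlies the analysis of Nesterov (2012). Temlyakov (2014) and Locatello et al. (2018) study descent along the elements of a general dictionary, and the latter treat greedy and random selection together. Our Lemma 6 is this descent argument for the dictionary $\{K_x\}$, which Zhang et al. (2024) already view as a system of coordinates when motivating their selection rule. Bounds of the kind in Corollary 9 are known in online learning, for the square loss (Cesa-Bianchi et al., 1993) and for smooth losses (Srebro et al., 2010). What we add is the observation that one such inequality replaces the whole analysis of RFT and GFT, together with a rigorous treatment of the greedy ITD. No result from these works is assumed below.

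## 3 Notations

Let $\mathcal X\subseteq\mathbb R^n$, let $K$ be a positive semidefinite kernel on $\mathcal X$, and let $\mathcal H$ be its RKHS. Write $K_x=K(x,\cdot)$. The target is $f^*\in\mathcal H$, and the example $(x,f^*(x))$ is identified with $x$.

**Definition 1.** The evaluation functional at $x$ is $E_x[f]=\langle f,K_x\rangle_{\mathcal H}=f(x)$.

**Definition 2.** A functional $F:\mathcal H\to\mathbb R$ is *differentiable* if for each $f\in\mathcal H$ there is $\nabla F(f)\in\mathcal H$ such that, for every $g\in\mathcal H$,

$$
F(f+sg)=F(f)+s\langle\nabla F(f),g\rangle_{\mathcal H}+o(s)\qquad(s\to0).
$$

We abbreviate $E_x[\nabla F(f)]$ to $\nabla F(f)(x)$. By the two definitions, this number is the derivative of $F$ at $f$ in the direction $K_x$.

## 4 Nonparametric Iterative Machine Teaching

We first fix the learner and the two teachers, and then state the results. Proofs are in Appendix B.

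### 4.1 Teaching settings

The learner has a differentiable loss functional $\mathcal L:\mathcal H\to[0,\infty)$, which may depend on $f^*$. It starts from $f^0\in\mathcal H$. On receiving $x^j$, it performs the update

$$
f^{j+1}=f^j-\eta_j\,a_j\,K_{x^j},\tag{1}
$$

where $\eta_j>0$ is the learning rate and

$$
a_j=\nabla\mathcal L(f^j)(x^j).\tag{2}
$$

This is the model used in the convergence proofs of Zhang et al. (2023a). They write one symbol for the functional and for the loss on a single example. Their proof of Lemma 11 identifies the derivative of the latter with (2), and their proof of Theorem 12 uses $\mathcal L\ge0$.

The basic instance is the square loss $\frac12(f(x)-f^*(x))^2$, for which (2) holds with $\mathcal L(f)=\frac12\|f-f^*\|_{\mathcal H}^2$. Corollary 9 treats other pointwise losses without (2). Section 5 shows that $\mathcal L(f^0)$ cannot be read as the empirical risk.

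### 4.2 Functional teaching algorithms

**Random Functional Teaching.** In round $j$, the teacher draws a random point $z^j\in\mathcal X$ and supplies $x^j=z^j$. The distribution is irrelevant here, since our bounds hold for every outcome.

**Greedy Functional Teaching.** The teacher supplies $x^j=x^{j*}$, a maximizer of $|\nabla\mathcal L(f^j)(x)|$ over $\mathcal X$. As in the original algorithm, a maximizer is assumed to exist.

For a pool-based teacher, the points are chosen from the pool, and nothing below changes.

### 4.3 Analysis of Iterative Teaching Dimension

The following assumptions and definition are those of Zhang et al. (2023a).

**Assumption 3.** There is $L\ge0$ such that, for all $f,g\in\mathcal H$ and $x\in\mathcal X$,

$$
|\nabla\mathcal L(f)(x)-\nabla\mathcal L(g)(x)|\le L\,|f(x)-g(x)|.
$$

**Assumption 4.** There is $M\ge0$ such that $K(x,x')\le M$ for all $x,x'\in\mathcal X$.

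**Definition 5.** The *discrepancy* is $\mathbb S(f;x)=|\nabla\mathcal L(f)(x)|^2$. The *greedy ratio* and its cumulative sum are

$$
\gamma_j=\frac{\mathbb S(f^j;z^j)}{\mathbb S(f^j;x^{j*})}\in[0,1],\qquad \psi(t)=\sum_{j=0}^{t-1}\gamma_j\le t.
$$

We put $\gamma_j=1$ if both discrepancies vanish. A bound with $\psi(t)=0$ in its denominator is read as $+\infty$.

**Lemma 6 (Sufficient Descent).** *Under Assumptions 3 and 4, let $f\in\mathcal H$, $x\in\mathcal X$, and $\eta>0$ with $\eta LM\le1$. If $a\in\mathbb R$ satisfies $a\,\nabla\mathcal L(f)(x)\ge a^2$, then*

$$
\mathcal L(f)-\mathcal L(f-\eta aK_x)\ge\tfrac12\eta a^2.
$$

The coefficient (2) meets the condition on $a$ with equality. The lemma does not refer to how $x$ was chosen, so it serves both teachers.

**Theorem 7 (Convergence for RFT and GFT).** *Under Assumptions 3 and 4, let the learner follow (1) and (2). Let $t\ge1$, and suppose that for $0\le j<t$,*

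$$
0<\tilde\eta\le\eta_j,\qquad \eta_jLM\le1.\tag{3}
$$

*Then, for every choice of examples,*

$$
\sum_{j=0}^{t-1}\mathbb S(f^j;x^j)\le\frac{2\mathcal L(f^0)}{\tilde\eta}.\tag{4}
$$

*In particular, RFT satisfies*

$$
\min_{j<t}\mathbb S(f^j;z^j)\le\frac{2\mathcal L(f^0)}{\tilde\eta\,t},\tag{5}
$$

*and GFT satisfies*

$$
\min_{j<t}\mathbb S(f^j;x^{j*})\le\frac{2\mathcal L(f^0)}{\tilde\eta\,t}\le\frac{2\mathcal L(f^0)}{\tilde\eta\,\psi(t)}.\tag{6}
$$

Inequality (5) is Theorem 12 of Zhang et al. (2023a), and the outer inequality of (6) is their Theorem 14. There they are obtained for convex $\mathcal L$, with $\eta_jLM\le\frac12$ in every round.

Their stopping test is $\mathbb S(f^j;x^j)\le\epsilon$. Accordingly, for $\epsilon>0$ we set

$$
\mathrm{ITD}(\epsilon)=\min\{j\ge0:\mathbb S(f^j;x^j)\le\epsilon\},\qquad N_\epsilon=\left\lfloor\frac{2\mathcal L(f^0)}{\tilde\eta\,\epsilon}\right\rfloor.
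$$

**Corollary 8 (ITD of RFT and GFT).** *In the setting of Theorem 7, let (3) hold for all $j$, and fix a run.*

1. *For every teacher, $\mathrm{ITD}(\epsilon)\le N_\epsilon$, and $\mathrm{ITD}(\epsilon)=o(1/\epsilon)$ as $\epsilon\to0$.*
2. *For GFT, if $\liminf_{t\to\infty}\psi(t)/t>0$, then $\mathrm{ITD}(\epsilon)\le\psi(N_\epsilon)\le N_\epsilon$ for all sufficiently small $\epsilon$.*

Zhang et al. (2023a) state the estimate $\mathcal O(\psi(N_\epsilon))$ after their Theorem 14, in a discussion that takes $\gamma_j\to1$ for granted. That premise gives $\psi(t)/t\to1$, so part 2 yields their estimate with constant one. Section 5 shows that some such premise is necessary.

The inequality in the hypothesis of Lemma 6 also accommodates learners that are specified only by a pointwise loss.

**Corollary 9 (Pointwise losses).** *For each $x$, let $\ell_x:\mathbb R\to\mathbb R$ be convex, have an $L$-Lipschitz derivative, and attain its minimum at $f^*(x)$. Let the learner follow (1) with $a_j=\ell_{x^j}'(f^j(x^j))$. Under Assumption 4 and (3), the conclusions of Theorem 7 and Corollary 8 hold with $\mathcal L(f^0)=\frac L2\|f^0-f^*\|_{\mathcal H}^2$, provided $\ell_x'(f(x))$ replaces $\nabla\mathcal L(f)(x)$ in the discrepancy and in the greedy rule.*

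## 5 Examples and Results

Three instances show the limits of these statements. None is needed for the proofs. In each we take $f^*=0$ and $\mathcal L(f)=\frac12\|f\|_{\mathcal H}^2$, so that $L=1$ and $\mathbb S(f;x)=f(x)^2$.

**The constant is attained.** Let $\mathcal X=\{1,\dots,t\}$, let $K$ be the identity matrix, and take $f^0\equiv1$ and $\eta_j=\tilde\eta=M=1$. In each of the first $t$ rounds, GFT sets a new coordinate to zero, with discrepancy $1$. Since $2\mathcal L(f^0)=t$, equality holds in (4) and in the first inequality of (6). Thus the constant $2$ is optimal under (3).

**The greedy ITD estimate needs a premise.** Let $A=\operatorname{diag}(1,2)$ and $\mathcal X=\{x\in\mathbb R^2:x^\top A^{-1}x\le1\}$. Put $\Phi(x)=x$ on the boundary of this ellipse and $\Phi(x)=(0,1)^\top$ in its interior. For $K(x,x')=\Phi(x)^\top\Phi(x')$, the RKHS consists of the functions $f_w=w^\top\Phi(\cdot)$, with $\|f_w\|_{\mathcal H}=\|w\|_2$. We have $M=2$, and we take $\eta_j=\frac14$, which lies in the original range.

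By Cauchy–Schwarz, $f_w(x)^2\le w^\top Aw$. For $w\ne0$, equality holds exactly at $x=\pm Aw/\sqrt{w^\top Aw}$. A GFT step is therefore $w\mapsto w-\frac14Aw$. Starting from $(1,1)$, the vector after $j$ steps is $((3/4)^j,2^{-j})$.

A uniform draw $z^j$ almost surely lies in the interior. Hence, almost surely, for all $j$,

$$
\mathbb S(f^j;x^{j*})=(9/16)^j+2\cdot4^{-j},\qquad \mathbb S(f^j;z^j)=4^{-j}.
$$

It follows that $0<\gamma_j\le(4/9)^j$, and so $\psi(t)\le9/5$ for all $t$. On the other hand, $\mathrm{ITD}(\epsilon)\ge\log(1/\epsilon)/\log(16/9)$, which is unbounded. The ITD of GFT is therefore not $\mathcal O(\psi(N_\epsilon))$ on this instance.

**The empirical risk cannot replace $\mathcal L$.** Let $\mathcal X=\{1,2\}$, with $K(1,1)=K(2,2)=1$ and $K(1,2)=\rho\in(0,1)$. Take $f^0=(2,-1)$ and $\eta_j=\frac12$.

At the limiting value $\rho=1$, the GFT recursion for the two function values alternates between $(2,-1)$ and $(1,-2)$, with no ties. By continuity, for each $t$ there is $\rho<1$ for which the first $t$ greedy discrepancies all exceed $1$. With probability $2^{-t}$, uniform draws coincide with the greedy points. In that case RFT follows the same run and $\psi(t)=t$.

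The average of $\frac12f^0(x)^2$ over $\mathcal X$ is $\frac54$ for every $\rho$. Substituting it for $\mathcal L(f^0)$ in (5) or (6) would give the bound $5/t$, which fails for $t\ge5$.

## 6 Concluding Remarks

Both convergence theorems of NIMT follow from one fact: each example lowers the loss by at least $\eta_j/2$ times its discrepancy. The fact holds for every teacher. For GFT it says more, because the discrepancy at the greedy point bounds the discrepancy everywhere on $\mathcal X$. These upper bounds do not imply that GFT stops before RFT on every instance, and we do not address the question of Zhang et al. (2023b) of when greedy teaching is provably faster.

# Appendix

## A Additional Discussions

**Comparison with the original proof.** Zhang et al. (2023a) use convexity to bound the change in loss by a product of gradient values at two successive iterates. They complete a square to turn this product into a squared difference, and then estimate that difference. The resulting decrease is $\eta\,(\frac34-\eta^2L^2M^2)\,\mathbb S$. They then give a second descent lemma for GFT, and a second telescoping argument weighted by the greedy ratios.

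The proof below applies Assumption 3 directly to the derivative along the step. This removes the convexity inequality and the completion of squares. Because the example is arbitrary, the second lemma and the weighted sum are also unnecessary.

**Other greedy rules.** The original paper also considers maximizing the norm of the update, or the residual $|f^j(x)-f^*(x)|$. The first inequality of (6) holds for any rule. The second uses only $\gamma_j\le1$, which is part of the statement of their Theorem 14. Both variants are therefore covered.

**Greedy points along a random run.** The original proof of Theorem 14 starts from the descent lemma for RFT, so that theorem can also be read as a statement about the iterates of RFT. This reading follows from (4) as well, because

$$
\psi(t)\min_{j<t}\mathbb S(f^j;x^{j*})\le\sum_{j<t}\gamma_j\,\mathbb S(f^j;x^{j*})=\sum_{j<t}\mathbb S(f^j;z^j).
$$

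## B Detailed Proofs

The first two proofs together are the complete proof of the main result.

**Proof of Lemma 6.** For $0\le s\le\eta$, put $h_s=f-saK_x$. Then $|h_s(x)-f(x)|=s|a|K(x,x)\le s|a|M$. Assumption 3 therefore gives

$$
-\frac{d}{ds}\mathcal L(h_s)=a\,\nabla\mathcal L(h_s)(x)\ \ge\ a\,\nabla\mathcal L(f)(x)-sLMa^2\ \ge\ \Big(1-\frac s\eta\Big)a^2 .
$$

The derivative is continuous in $s$, again by Assumption 3. Integrating over $[0,\eta]$ yields $\mathcal L(f)-\mathcal L(h_\eta)\ge\frac12\eta a^2$. ∎

**Proof of Theorem 7.** By (2), Lemma 6 applies in each round, and $a_j^2=\mathbb S(f^j;x^j)$. Hence

$$
\frac{\tilde\eta}{2}\sum_{j<t}\mathbb S(f^j;x^j)\le\sum_{j<t}\big(\mathcal L(f^j)-\mathcal L(f^{j+1})\big)=\mathcal L(f^0)-\mathcal L(f^t)\le\mathcal L(f^0),
$$

which is (4). The smallest of $t$ numbers is at most their average. With $x^j=z^j$ this gives (5). With $x^j=x^{j*}$ and $\psi(t)\le t$ it gives (6). ∎

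**Proof of Corollary 8.** Write $S_j=\mathbb S(f^j;x^j)$. Every $j<\mathrm{ITD}(\epsilon)$ has $S_j>\epsilon$, so by (4),

$$
\epsilon\cdot\mathrm{ITD}(\epsilon)\le\sum_{j\ge0}\min\{S_j,\epsilon\}\le\sum_{j\ge0}S_j\le\frac{2\mathcal L(f^0)}{\tilde\eta}.
$$

The first sum tends to $0$ as $\epsilon\to0$, by dominated convergence. This proves part 1.

For part 2, if $\mathcal L(f^0)=0$ then $\mathrm{ITD}(\epsilon)=0$ and there is nothing to prove. Otherwise, the hypothesis on $\psi$ gives $c>0$ such that $\psi(N_\epsilon)\ge c/\epsilon$ for all small $\epsilon$. The claim now follows from $\mathrm{ITD}(\epsilon)=o(1/\epsilon)$. ∎

**Proof of Corollary 9.** Take $\mathcal L(f)=\frac L2\|f-f^*\|_{\mathcal H}^2$. Its gradient is $L(f-f^*)$, so Assumption 3 holds. Fix $f$ and $x$, and put $r=f(x)-f^*(x)$ and $a=\ell_x'(f(x))$. The function $\ell_x'$ is nondecreasing, is $L$-Lipschitz, and vanishes at $f^*(x)$. Thus $ar\ge0$ and $|a|\le L|r|$, which gives

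$$
a\,\nabla\mathcal L(f)(x)=L\,ar\ge a^2.
$$

Lemma 6 therefore applies in each round, with $a_j^2$ equal to the redefined discrepancy. This is the only consequence of (2) used in the two preceding proofs. ∎
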